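# Bandits on Multivariate Distribution Functions, and the Failure of the $T^{2/3}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly picks $x\in[0,1]^n$, is told whether a fresh sample $X$ of an unknown distribution satisfies $X\le x$, and if so earns a known Lipschitz payoff $g(x)$. This models posting prices to $n$ agents with correlated values when a trade needs everyone's consent. For $n=1$ the minimax regret is of order $T^{2/3}$. The known upper bounds are $\tilde O(T^{7/10})$ for $n=2$ and $\tilde O(T^{3/4})$ in general, and it has been open whether $T^{2/3}$ remains attainable. We show that it is unattainable for every $n\ge2$. In the plane the minimax exponent lies between $13/19$ and $16/23$. In dimension $n$ it is $3/4-2^{-\tilde\Theta(n)}$. Thus $3/4$ is the optimal dimension-free exponent, although it can be improved in each fixed dimension. For the profit objective, the rate $T^{2/3}$ fails with three or more agents, and the exponent again tends to $3/4$.

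## 1 Introduction

In a stochastic bandit problem, a learner tries to maximise an unknown mean reward $f$ while seeing only noisy values of $f$ at its own actions $x_1,x_2,\dots$ Its performance over $T$ rounds is measured by the expected regret
$$R_T:=T\sup_x f(x)-\mathbb E\sum_{t=1}^T f(x_t).$$
When the actions form a continuum, the attainable regret depends on how much one action reveals about the others.

If $f$ is only known to be Lipschitz on $[0,1]^n$, the optimal rate is $T^{(n+1)/(n+2)}$ up to logarithms (Kleinberg et al., 2019). Posting a price to a single buyer is as hard as the case $n=1$, with rate $T^{2/3}$ (Kleinberg and Leighton, 2003).

With several agents, pricing leads to rewards of the form
$$f(x)=g(x)F(x),\qquad F(x):=\mathbb P(X\le x),\tag{1}$$
where $g$ is known and the cumulative distribution function (CDF) $F$ is not. We call this a *CDF bandit*. Castiglioni et al. (2026a) showed that, in any fixed dimension, $\tilde O(\varepsilon^{-3})$ one-bit queries determine $F$ on a fine grid to within $\varepsilon$. Finding a good action is therefore essentially no harder than on the line.

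Exploring and then committing turns this result into regret $\tilde O(T^{3/4})$, which they note does not match the one-dimensional rate. For $n=2$ they later obtained $\tilde O(T^{7/10})$ (Castiglioni et al., 2026b). To our knowledge, the best lower bound in every dimension has remained $\Omega(T^{2/3})$. This leaves the following question.

> *The sample complexity of a CDF bandit has the same exponent in all dimensions. Does its regret?*

### 1.1 Contributions

We answer in the negative. We also improve both known bounds on the minimax exponent for every $n\ge 2$.

| $n$ | Previous range | New lower bound | New upper bound |
|---|---|---|---|
| $2$ | $[2/3,\,7/10]$ | $13/19\approx0.684$ | $16/23\approx0.696$ |
| $3$ | $[2/3,\,3/4]$ | $5/7\approx0.714$ | $19/26\approx0.731$ |
| any $n\ge3$ | $[2/3,\,3/4]$ | $\frac34-\frac1{12}2^{-\lfloor (n-1)/2\rfloor}$ | $\frac34-\frac1{16\,n!}$ |

**1)** We give an algorithm whose regret exponent is below $3/4$ in every dimension, and below $7/10$ in the plane (Theorem 4.1).

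**2)** We prove that the rate $T^{2/3}$ fails already for $n=2$ (Theorem 5.2).

**3)** We prove that the minimax exponent converges to $3/4$ at least exponentially fast in $n$. For the profit objective it is at least $7/10$ with three agents, and also converges to $3/4$ (Theorem 5.3).

We do not determine the exact exponent for any fixed $n\ge2$.

### 1.2 Organisation

Section 2 presents the market model and the learning problem. Section 3 builds the algorithm, and Section 4 bounds its regret. Section 5 gives the lower bounds. Appendices A, B and C contain the proofs for Sections 3, 4 and 5 respectively.

## 2 Preliminaries

### 2.1 Fixed-price mechanisms in small markets

In the market of Castiglioni et al. (2026a), an intermediary posts one price to each of $b\ge1$ buyers and $n-b$ sellers. Their values lie in $[0,1]$ and may be arbitrarily correlated. A trade takes place if all of them accept.

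For a seller, let $X_i$ be the value and $x_i$ the price. For a buyer, let them be one minus these quantities. A trade then occurs exactly when $X\le x$ coordinatewise, and it yields the profit $b-\|x\|_1$. We write
$$g_b(x):=(1-\|x\|_1/b)_+$$
for the normalised profit. Taking the positive part only helps the learner, so lower bounds for $g_b$ apply to the profit itself.

### 2.2 The CDF bandit problem

Let $\mathcal G_n$ be the set of functions $g:[0,1]^n\to[0,1]$ that are 1-Lipschitz for $\|\cdot\|_1$. The learner knows $g$ and $T$. In round $t$ it plays $x_t$ and observes $\mathbf 1\{X_t\le x_t\}$, where the $X_t$ are independent draws from an unknown distribution on $[0,1]^n$. The mean reward is (1), and the *gap* of $x$ is $\sup f-f(x)$.

Let $\mathfrak R_T(g)$ be the infimum over algorithms of the supremum over distributions of $R_T$. The minimax exponent is
$$\alpha_n:=\limsup_{T\to\infty}\frac{\log\sup_{g\in\mathcal G_n}\mathfrak R_T(g)}{\log T}.$$
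We write $a\lesssim a'$ if $a\le C(\log T)^Ca'$ for some $C$ depending only on $n$. Throughout, $T$ is large enough in terms of $n$.

Our rates arise from making $\varepsilon^{-3}$ queries at an effective cost of $\varepsilon^\kappa$ each, and losing $\varepsilon$ in every other round. Balancing $\varepsilon^{\kappa-3}$ with $\varepsilon T$ gives the exponent
$$\beta(\kappa):=\frac{3-\kappa}{4-\kappa}=\frac34-\frac{\kappa}{4(4-\kappa)}.$$

For the particular case of profit in bilateral trade, near-optimal algorithms are known (Brüstle et al., 2026; Castiglioni et al., 2026c). They do not cover general objectives or larger markets. Lower bounds above $T^{2/3}$ are known for gain from trade (Cesa-Bianchi et al., 2023; Bernasconi et al., 2024). We share with those works the principle of making informative actions costly. In their setting the learner does not observe its reward, whereas here it does.

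## 3 Algorithmic Design

Learning $F$ everywhere requires queries with constant gap. Our algorithm confines its most accurate queries to neighbourhoods of good actions. It has three ingredients.

**1)** A search procedure learns a CDF on a product set at a cost proportional to its mass (Section 3.1).

**2)** A rough pilot estimate defines nested cells in which all gaps are small (Section 3.2).

**3)** The masses of boxes that are thin in $j$ coordinates are learned for $j=n-1,\dots,1$. Each stage supplies the corrections that turn the next into a problem on product sets (Section 3.3).

We only play points of $\{0,1/T,\dots,1\}^n$, since rounding an action upwards loses at most $n/T$. To *measure* $F(x)$ to accuracy $\tau$ is to play $x$ for $\lceil2\tau^{-2}\log T\rceil$ rounds and average the feedback.

### 3.1 Searching for heavy boxes

A *$\tau$-oracle* for a function returns any requested value with an arbitrary error of at most $\tau$. The first lemma is a mass-sensitive form of the uniform approximation theorem of Castiglioni et al. (2026a).

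**Lemma 3.1.** *Let $H$ be the CDF of a non-negative measure of unknown mass $\mu$ on a product of at most $n$ chains, each with at most $T+1$ elements. With $\lesssim1+\mu/\tau$ calls to a $\tau$-oracle, one can compute all values of $H$ with error $\lesssim\tau$.*

In the plane we also use a version for query sets that are not products.

**Lemma 3.2.** *Let $H$ be the CDF of a measure of mass at most one on a product of two chains, each with at most $m\le T$ elements. Suppose that a $\tau$-oracle is available only on a known set $\mathcal A$. For any integer $1\le w\le m$, one can compute $H$ on $\mathcal A$ with error $\lesssim\tau$ using $\lesssim m^2/w+mw+w^2/\tau$ calls.*

### 3.2 Pilot estimate and active cells

Define integers by
$$t_{n-1}:=1,\qquad t_j:=1+(n-1-j)\,t_{j+1}\quad(1\le j<n-1).$$
Then $t_1=\sum_{i=0}^{n-2}(n-2)!/i!\le e\,(n-2)!$. Fix $\kappa>0$ with
$$\kappa(t_1+1/3)\le1.\tag{2}$$
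Set $\varepsilon:=T^{-1/(4-\kappa)}$ and $\delta:=\varepsilon^{1-\kappa/3}$. Let $\rho\in[\varepsilon^\kappa,2\varepsilon^\kappa)$ be a power of $1/2$, and put $\rho_j:=\rho^{t_j}$.

The pilot uses Lemma 3.1 to obtain $\hat F$, with values in $[0,1]$ and error at most $\delta$ on the grid. Let
$$S:=\{x:g(x)\hat F(x)\ge\max g\hat F-2\delta\}.$$
Let $\hat F_i$ be the running maximum of the $i$-th marginal of $\hat F$.

The *level-$j$ intervals* of coordinate $i$ are the level sets of $y\mapsto\lfloor(y+\hat F_i(y))/\rho_j\rfloor$. There are at most $3/\rho_j$ of them, and level $j$ refines level $j+1$. A *level-$j$ cell* is a product of level-$j$ intervals. It is *active* if it meets $S$.

### 3.3 Estimating slabs

A *$j$-slab* is a box
$$\prod_{i\in J}(a_i,x_i]\times\prod_{i\notin J}[0,x_i],\qquad |J|=j,$$
such that $x$ lies in an active level-$j$ cell, and $a_i\le x_i$ lie in the same level-$j$ interval for each $i\in J$. Its mass is an alternating sum of $2^j$ values of $F$, all within that cell.

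Stage $j$ estimates the masses of all $j$-slabs. For each $J$ of size $j$, fix an index $i_0\notin J$ and let $K$ contain the other $n-1-j$ indices. A *fibre* is a choice of a level-$j$ interval $I_i$ for each $i\in J$ and a level-$(j+1)$ interval $I_i$ for each $i\in K$. Put $p_i:=\min I_i$.

A point $x$ *belongs* to the fibre if it lies in an active level-$j$ cell and $x_i\in I_i$ for all $i\in J\cup K$. For such $x$, define
$$\begin{aligned}V(x)&:=\mathbb P(p_J<X_J\le x_J,\ X_{i_0}\le x_{i_0},\ X_K\le x_K),\\ H(x_J,x_{i_0})&:=\mathbb P(p_J<X_J\le x_J,\ X_{i_0}\le x_{i_0},\ X_K\le p_K).\end{aligned}$$
Appendix A verifies that $H$ is a CDF on a product of chains. It also shows that $V-H$ is the total mass of $|K|$ slabs of order $j+1$, which have already been estimated.

On each non-empty fibre we run Lemma 3.1 for $H$. To answer a call, we choose a point $x$ of the fibre with the requested coordinates. We measure to accuracy $\varepsilon$ the $2^j$ values of $F$ that give $V(x)$, and subtract the estimate of $V-H$. Once $H$ is known, adding the correction back gives $V$ on the whole fibre. Inclusion–exclusion in the coordinates $J$ then gives the $j$-slabs.

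### 3.4 Algorithm

For an active level-1 cell $Q$, let $p_Q$ be its least point. If $x\in Q$, then $F(x)-F(p_Q)$ is the total mass of $n$ slabs of order one. Let $\hat U_Q(x)$ be the resulting estimate.

**Algorithm 1.**

1. Run the pilot and form the cells.
2. Run stages $j=n-1,\dots,1$.
3. In each active level-1 cell $Q$, choose a candidate $x_Q$ maximising $g(x)\big(\hat F(p_Q)+\hat U_Q(x)\big)$.
4. If $n\ge3$, run Exp3 (Auer et al., 2002) on the candidates.
5. If $n=2$, run successive elimination (Even-Dar et al., 2006) on the candidates, sharing their estimates through Lemma 3.2 as specified in Appendix B.

The algorithm stops whenever the horizon is reached.

**Proposition 3.3.** *Assume (2), and that all measurements meet their stated accuracy. Then steps 1–3 incur regret $\lesssim\varepsilon^{\kappa-3}$. For each active level-1 cell $Q$, the error of $\hat U_Q$ is $\lesssim\varepsilon$, and $\max_Qf-f(x_Q)\lesssim\varepsilon$.*

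## 4 Regret Upper Bounds

Increasing $\kappa$ makes the first three steps cheaper but leaves more candidates. The following choices balance the two costs.

**Theorem 4.1.** *Let $\kappa_2:=5/7$, and $\kappa_n:=2/(1+nt_1)$ for $n\ge3$. For every $g\in\mathcal G_n$ and every distribution, Algorithm 1 with $\kappa=\kappa_n$ satisfies*
$$R_T\lesssim T^{\beta(\kappa_n)}.$$
*The exponent is $16/23$ for $n=2$ and $19/26$ for $n=3$.*

*Proof.* See Appendix B. ∎

In the plane, using Exp3 in the last step would give $\kappa=2/3$ and recover the exponent $7/10$ of Castiglioni et al. (2026b). The improvement there comes from Lemma 3.2.

## 5 Hard Instances and Regret Lower Bounds

### 5.1 Hiding one good action

Each construction starts from a distribution with many optimal actions and improves one of them by about $\varepsilon$. The next lemma bounds the regret when every query gives little information about that action relative to its cost. It is a stopped version of the change-of-measure argument of Auer et al. (2002).

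Fix $c>0$ and a finite product grid $\Gamma\subset[0,1/2]^n$ containing $0$. Consider the following objects.

- A non-increasing $g\in\mathcal G_n$ with $g(1,\dots,1)=0$ and $g\ge c$ on $\Gamma$.
- A measure $D_0$ on $\Gamma$ whose CDF satisfies $c\le F_0\le1/2$. Put $\Delta:=\max_\Gamma gF_0-gF_0$.
- Signed measures $(\nu_s)_{s\in\mathcal S}$ on $\Gamma$ with CDFs $G_s$, where $|\mathcal S|\ge8$.
- Distinct points $x(s)\in\Gamma$ with $\Delta(x(s))=0$.

Write $\|G(x)\|^2:=|\mathcal S|^{-1}\sum_sG_s(x)^2$.

**Lemma 5.1.** *Suppose that $\varepsilon\in(0,1]$ and $B>0$ satisfy, for all $s\in\mathcal S$ and $x\in\Gamma$:*

- **(N1)** *$D_0+\varepsilon\nu_s\ge0$ and $\varepsilon|G_s(x)|\le c/2$.*
- **(N2)** *If $\Delta(x)=0$, then $|G_s(x)-\mathbf 1\{x=x(s)\}|\le c/4$. Otherwise $\varepsilon|G_s(x)|\le\Delta(x)/2$.*
- **(N3)** *$\|G(x)\|^2\le(\Delta(x)+\varepsilon)/B$.*

*If $Z:=\min\{\varepsilon T,\ cB/(96\varepsilon^2)\}\ge4$, then $\mathfrak R_T(g)\ge cZ/8$.*

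The main constraint is positivity. A measure of mass at most one can give up mass $\varepsilon$ at only $1/\varepsilon$ locations. To exceed $T^{2/3}$, these locations must serve many more than $1/\varepsilon$ alternatives.

### 5.2 The plane

We divide the square into blocks and make the anti-diagonal of every block optimal. On an anti-diagonal, an upward step in one coordinate can be offset by an upward step in the other. Repeating the same steps across neighbouring blocks cancels the perturbation at all optimal actions but one. For an integer parameter $v$, this gives $v^7$ alternatives that remove mass from only $O(v^6)$ locations.

**Theorem 5.2.** *There is an absolute constant $c'>0$ such that, for all large $T$,*
$$\sup_{g\in\mathcal G_2}\mathfrak R_T(g)\ge c'\,T^{13/19}.$$

*Proof.* See Appendix C.2. ∎

### 5.3 Higher dimensions

Each further pair of coordinates allows an exchange. An atom at the origin of the pair is replaced by two atoms on its axes, which changes the CDF at only one point of the anti-diagonal. The number of alternatives is multiplied, while mass is removed from the same locations.

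The exchange is visible away from the anti-diagonal. We conceal it by subtracting its hyperbolic-cross projection (Smolyak, 1963; Dũng et al., 2018), taken in the hidden index $s$. The result has the same form as the original perturbation, so the construction can be repeated. Each repetition halves $\kappa$.

**Theorem 5.3.** *Let $n\ge3$ and $k:=\lfloor(n-1)/2\rfloor$.*

*(a) There is $g\in\mathcal G_n$, independent of $T$, with $\mathfrak R_T(g)\gtrsim T^{\beta(2^{-k})}$.*

*(b) For every number of buyers $1\le b\le n$, we have $\mathfrak R_T(g_b)\gtrsim T^{(3k+4)/(4k+6)}$.*

*Proof.* See Appendices C.3–C.5. ∎

**Corollary 5.4.** *We have $13/19\le\alpha_2\le16/23$, and for $n\ge3$,*
$$\frac1{16\,n!}\le\frac34-\alpha_n\le\frac{2^{-\lfloor(n-1)/2\rfloor}}{12}.$$

*Proof.* Combine the three theorems with $\kappa/16\le3/4-\beta(\kappa)\le\kappa/12$ for $\kappa\in(0,1]$, and with $1+nt_1\le2\,n!$. ∎

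## 6 Conclusion

The sample complexity of CDF bandits has a dimension-free exponent, but their regret does not. The rate $T^{2/3}$ fails in the plane, and no exponent below $3/4$ is valid in all dimensions, even for profit. Exploring and then committing therefore has the best dimension-free exponent, although it is suboptimal in each fixed dimension.

The exact values of $\alpha_n$ remain open. So does the question of whether $3/4-\alpha_n$ decays exponentially or factorially. Our hard distributions are atomic, and the lower bounds make no claim about distributions whose density is bounded by a constant.

## Appendix A. Complements to Algorithmic Design

### A.1 Proof of Lemma 3.1

Let $d$ be the number of chains. Put a balanced binary tree of intervals on each chain, and call a product of nodes a *box*. There is $h\lesssim1$ such that each point lies in at most $h$ boxes, and each lower orthant is a disjoint union of at most $h$ boxes. Inclusion–exclusion estimates the mass of a box to within $2^d\tau$ using at most $2^d$ calls.

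Start by estimating the whole space. Whenever an estimate exceeds $2^{d+1}\tau$, *expand* that box by estimating the at most $2d$ boxes obtained by splitting one side. No box is processed twice. An expanded box has mass above $\tau$, so at most $h\mu/\tau$ boxes are expanded. This bounds the number of calls.

Give the value zero to every box that was not estimated. Following any sequence of splits from the root to such a box shows that it lies inside an estimated box that was not expanded. Its mass is therefore at most $3\cdot2^d\tau$. Summing over the boxes of an orthant gives error at most $3\cdot2^dh\tau$. ∎

### A.2 Proof of Lemma 3.2

Divide the rows into at most $\lceil m/w\rceil$ bands of at most $w$ consecutive rows. In each band, query one reference point of $\mathcal A$ in every column that has one. This takes $O(m^2/w)$ calls.

For rows $j<j'$ in one band, consider $i\mapsto H(i,j')-H(i,j)$ on the columns where both points belong to $\mathcal A$. This is a one-dimensional CDF, its mass is at most that of the band, and it has a $2\tau$-oracle. Apply Lemma 3.1 to every such pair of rows. The masses of the bands sum to at most one, so this takes $\lesssim w^2(m/w+1/\tau)$ calls.

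Every value of $H$ on $\mathcal A$ is a reference value, plus or minus at most one of these differences. ∎

### A.3 Proof of Proposition 3.3

**Scales.** By (2), $\delta\le\varepsilon^{\kappa t_1}\le\rho_1$. Since $t_j\ge2t_{j+1}$, we have $jt_j\le t_1$. Together with the recursion for $t_j$, this gives
$$\rho_j^{-j}\le1/\varepsilon,\qquad \rho_j\,\rho_{j+1}^{-(n-1-j)}=\rho.\tag{3}$$
The factor involving $\rho_{j+1}$ is read as one when $j=n-1$.

**Gaps.** The pilot takes $\lesssim\delta^{-3}=\varepsilon^{\kappa-3}$ rounds. The set $S$ contains the best grid point, and its members have gap at most $4\delta+n/T$.

Let $F_i$ be the true marginals. They are monotone, so $|\hat F_i-F_i|\le\delta$. If $x,x'$ lie in one level-$j$ cell, then
$$|f(x)-f(x')|\le\sum_i\big(|x_i-x_i'|+|F_i(x_i)-F_i(x_i')|\big)\le n(\rho_j+2\delta).$$
All points of an active level-$j$ cell therefore have gap $O(\rho_j)$.

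**Validity of stage $j$.** Fix a fibre. Changing $x_J$ within $\prod_{i\in J}I_i$ leaves the level-$j$ cell of $x$ unchanged. Hence the arguments of $H$ range over a product $\prod_{i\in J}I_i\times Y$, for some set $Y$ of values of coordinate $i_0$.

Restrict the law of $X$ to the event
$$\{p_i<X_i\le\max I_i\ \text{ for } i\in J,\quad X_K\le p_K,\quad X_{i_0}\le\max Y\},$$
and round $(X_J,X_{i_0})$ upwards to this product. The resulting measure has CDF $H$. For fixed $(I_i)_{i\in K}$, the masses of these measures sum to at most one over $(I_i)_{i\in J}$.

Now replace $x_i$ by $p_i$ successively for $i\in K$. This writes $V(x)-H(x_J,x_{i_0})$ as the total mass of $|K|$ boxes, each thin in the coordinates $J\cup\{i\}$ for some $i\in K$. Their top corners lie in the level-$(j+1)$ cell of $x$, which is active. Their thin sides lie within level-$(j+1)$ intervals. They are therefore $(j+1)$-slabs.

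If stage $j+1$ has error $\lesssim\varepsilon$, we thus have a $\tau$-oracle for $H$ with a known $\tau$ satisfying $\varepsilon\le\tau\lesssim\varepsilon$. For $j=n-1$ no correction is needed. Lemma 3.1 then gives $H$, and hence $V$, with error $\lesssim\varepsilon$. The mass of each $j$-slab is an alternating sum of $2^j$ values of $V$ on one fibre. Induction over the $n-1$ stages shows that all slab estimates have error $\lesssim\varepsilon$.

**Cost of stage $j$.** Summing Lemma 3.1 over the fibres and using (3), the number of calls is
$$\lesssim\rho_{j+1}^{-(n-1-j)}\big(\rho_j^{-j}+1/\varepsilon\big)\lesssim\rho_{j+1}^{-(n-1-j)}/\varepsilon.$$
Each call takes $\lesssim\varepsilon^{-2}$ rounds in an active level-$j$ cell. By (3), the stage costs $\lesssim\rho\varepsilon^{-3}\lesssim\varepsilon^{\kappa-3}$.

**Candidates.** The same telescoping writes $F(x)-F(p_Q)$ as the total mass of $n$ slabs of order one. So $\hat U_Q$ has error $\lesssim\varepsilon$.

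The function $g$ varies by at most $n\rho_1$ on $Q$. The objective of step 3 therefore equals $f(x)$ plus the constant $g(p_Q)\big(\hat F(p_Q)-F(p_Q)\big)$, up to an error $\lesssim\varepsilon+\rho_1\delta$. Since $\rho_1\delta\le2\varepsilon$, the claim follows. ∎

## Appendix B. Regret Upper Bounds

We prove Theorem 4.1. By Hoeffding's inequality, each measurement fails with conditional probability at most $2T^{-4}$. There are at most $T$ measurements, so failures contribute $O(1)$ to the regret. We assume that none occurs.

Condition (2) holds for $n=2$ because $\frac57\cdot\frac43\le1$. It holds for $n\ge3$ because $\kappa_nt_1\le2/3$ and $\kappa_n\le1$. Moreover,
$$\varepsilon T=\varepsilon^{\kappa-3}=T^{\beta(\kappa)}.$$
By Proposition 3.3, steps 1–3 have the claimed cost, and the best candidate has gap $\lesssim\varepsilon$. It remains to bound the cost of the last step.

**The case $n\ge3$.** With $m$ arms and rewards in $[0,1]$, Exp3 has expected regret $O(\sqrt{Tm\log m})$ (Auer et al., 2002, Corollary 3.2). Here
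$$m\le(3/\rho_1)^n\le3^n\varepsilon^{-\kappa nt_1}=3^n\varepsilon^{\kappa-2}=3^n\varepsilon^2T.$$
Its regret is therefore $\lesssim\varepsilon T$.

**The case $n=2$.** The cells form a product of two chains of length $O(\varepsilon^{-5/7})$, on which $Q\mapsto F(p_Q)$ is a CDF. Start with the set $\mathcal A$ of active cells. Run phases with $\tau=1,1/2,\dots$, ending with the first $\tau\le\varepsilon$.

In a phase, measuring $F(x_Q)$ to accuracy $\tau$ and subtracting $\hat U_Q(x_Q)$ gives an oracle for $F(p_Q)$ on $\mathcal A$, with error $\lesssim\tau$. Apply Lemma 3.2 with $w=\lceil\varepsilon^{-1/7}\rceil$. It makes $\lesssim\varepsilon^{-9/7}$ calls. Adding back $\hat U_Q(x_Q)$ and multiplying by $g(x_Q)$ gives every $f(x_Q)$, $Q\in\mathcal A$, to within $\Lambda\tau$ for a known $\Lambda\lesssim1$. Delete the cells whose estimate is more than $2\Lambda\tau$ below the largest.

The best candidate survives, and all survivors have gap $\lesssim\tau$. Each phase therefore costs
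$$\lesssim\varepsilon^{-9/7}\cdot\tau^{-2}\cdot\tau\lesssim\varepsilon^{-16/7}=\varepsilon^{\kappa-3}.$$
After the $O(\log T)$ phases, play any survivor. This costs $\lesssim\varepsilon T$. ∎

## Appendix C. Hard Instances and Regret Lower Bounds

### C.1 Proof of Lemma 5.1

Complete $D_0$ and $D_s:=D_0+\varepsilon\nu_s$ to probability measures by adding mass at $(1,\dots,1)$. Playing that point gives no reward and no information. Any other action can be rounded down to $\Gamma$, which preserves its feedback and does not reduce its reward. We may thus assume that the algorithm plays in $\Gamma$.

Call $\Delta(x)+\varepsilon$ the *cost* of $x$, and let $f_0:=\max_\Gamma gF_0$. By (N2), under $D_s$:

- the point $x(s)$ has reward at least $f_0+3c\varepsilon/4$;
- the other points with $\Delta=0$ have reward at most $f_0+c\varepsilon/4$;
- the remaining points have reward at most $f_0-\Delta/2$.

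So every $x\ne x(s)$ has gap at least $c/2$ times its cost.

Stop the algorithm when its total cost first reaches $Z$. This happens by round $T$, and the total is then at most $Z+2\le3Z/2$. Let $\mathcal E_s$ be the event that more than $Z/2$ was spent at $x(s)$. At most two of these events occur together.

Let $P_0$ and $P_s$ be the laws of the stopped history. On $\Gamma$, the CDF of $D_s$ lies in $[c/2,3/4]$. The Kullback–Leibler divergence of one observation at $x$ is therefore at most $8\varepsilon^2G_s(x)^2/c$. The chain rule and (N3) give
$$\frac1{|\mathcal S|}\sum_s\mathrm{KL}(P_0\|P_s)\le\frac{8\varepsilon^2}{cB}\cdot\frac{3Z}2\le\frac18.$$
By the inequalities of Pinsker and Jensen, the average of $P_s(\mathcal E_s)$ is at most $2/|\mathcal S|+1/4\le1/2$. For some $s$, therefore, with probability at least $1/2$ the algorithm spends at least $Z/2$ away from $x(s)$. Its expected regret is then at least $cZ/8$. ∎

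### C.2 Proof of Theorem 5.2

**The grid.** Let $v:=\lfloor T^{1/19}\rfloor$. Index each axis by
$$z=(p,a,y)\in[v^2]\times[v]\times\{0,\dots,v+1\},$$
in lexicographic order. We call $p$ the *tile* and $(p,a)$ the *block*. The elements $(p,a,0)$ are *block starts*, and the elements $(p,1,0)$ are also *tile starts*.

Let $\omega(z)$ be $v^{-2}$ at tile starts, $v^{-3}$ at other block starts, and $v^{-4}$ elsewhere. Then $\sum_z\omega(z)\le4$. Place the first element at $0$, and each later $z$ at distance $\omega(z)/8$ from its predecessor. This defines $\Gamma\subset[0,1/2]^2$. Primes will denote the second coordinate.

**The base measure.** Let $\mathcal Z$ contain the pairs $(z,z')$ in which both entries are block starts or at least one is a tile start. The line through $z$, in either direction, contains at most $3v^6\omega(z)$ points of $\mathcal Z$.

Set $\varepsilon:=v^{-6}/432$, and put mass $9\varepsilon$ on each point of $\mathcal Z$. The line through $z$ then has mass at most $\omega(z)/16$, and the total mass is at most $1/4$. Obtain $D_0$ by adding the measure on $\Gamma$ with CDF $(1+x_1+x_2)/8$. Then $1/8\le F_0\le1/2$, and the slopes of $F_0$ between adjacent grid points lie in $[1/8,5/8]$.

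**The objective.** On $\Gamma$, set
$$d:=v^{-4}|y+y'-v-1|,\qquad g:=\frac{1-d/128}{64F_0}\in[1/64,1/8].$$
The slopes of $d$ are at most $16$ in absolute value, so those of $\log(1-d/128)$ are at most $1/4$. The slopes of $\log F_0$ lie in $[1/4,5]$. Hence $g$ is non-increasing and 1-Lipschitz on $\Gamma$.

Extend $g$ to the square by
$$x\mapsto\max_{\xi\in\Gamma}\big(g(\xi)-\|(x-\xi)_+\|_1\big)_+.$$
This preserves both properties and gives $g(1,1)=0$. We have $\Delta=d/2^{13}$, and we take $c=1/64$.

**The perturbations.** An index is
$$s=(\hat p,\hat p',\hat a,\hat a',q)\in[v^2]^2\times[v]^3,$$
so $|\mathcal S|=v^7$. Write $\bar q:=v+1-q$ and $x(s):=\big((\hat p,\hat a,q),(\hat p',\hat a',\bar q)\big)$. Let $G_s$ vanish unless $(p,p')=(\hat p,\hat p')$, in which case
$$\begin{aligned}G_s:={}&\mathbf 1_{a'>\hat a'}\,(\mathbf 1_{y\ge q}+\mathbf 1_{y'>\bar q}-1)+\mathbf 1_{a>\hat a}\,(\mathbf 1_{y>q}+\mathbf 1_{y'\ge\bar q}-1)\\&+\mathbf 1_{a=\hat a}\mathbf 1_{a'=\hat a'}\,(\mathbf 1_{y\ge q}+\mathbf 1_{y'\ge\bar q}-1).\end{aligned}$$
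Let $\nu_s$ be the signed measure with this CDF. Note that $|G_s|\le2$.

**Condition (N1).** Expand $G_s$ into nine products of a $\{0,1\}$-valued function of $z$ and one of $z'$, each extended by zero outside its tile. The measure of such a product is the tensor product of the increments of its factors.

The three subtracted products change only at block starts, so their atoms lie in $\mathcal Z$. Among the other six, rewrite the two containing $\mathbf 1_{y\ge q}$ as
$$(\mathbf 1_{y\ge q}\mathbf 1_{a\ne\hat a})\,\mathbf 1_{a'>\hat a'}+(\mathbf 1_{y\ge q}\mathbf 1_{a=\hat a})\,\mathbf 1_{a'\ge\hat a'}.$$
Rewrite the two containing $\mathbf 1_{y'\ge\bar q}$ symmetrically. In each of the remaining two, one factor is the indicator of the tile.

Each of the six products now has one factor that falls only at block starts. Its other factor rises only at a block start and falls only at a tile start. A negative atom pairs a rise with a fall, so it lies in $\mathcal Z$.

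Thus $\nu_s\ge-9$ on $\mathcal Z$ and $\nu_s\ge0$ elsewhere. This gives (N1) for large $v$.

**Condition (N2).** If $y+y'=v+1$, the first two brackets vanish and the third equals $\mathbf 1_{y=q}$. So $G_s(x)=\mathbf 1\{x=x(s)\}$ wherever $\Delta(x)=0$. Elsewhere $\Delta\ge2^{-13}v^{-4}\ge4\varepsilon$ for large $v$.

**Condition (N3).** If $\Delta(x)=0$, then $\|G(x)\|^2\le v^{-7}=432\varepsilon/v$.

Otherwise, let $m:=|y+y'-v-1|\ge1$. All three brackets vanish unless $q$ lies between $y$ and $v+1-y'$, endpoints included. This leaves at most $2m$ values of $q$. The tiles match for a fraction $v^{-4}$ of the indices. Hence
$$\|G(x)\|^2\le4\cdot v^{-4}\cdot2m/v=2^{16}\Delta(x)/v.$$

Lemma 5.1 applies with $B=v/2^{16}$. Both terms defining $Z$ are at least a constant times $v^{13}$. ∎

### C.3 Admissible perturbations

**The grid.** Group the coordinates into a single coordinate $x_0$ (block $0$) and $k$ pairs $(x_l,x_l')$ (blocks $1,\dots,k$). If $n$ is even, the remaining coordinate is zero throughout $\Gamma$.

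Choose powers of two $W_0=:N$ and $W_1,\dots,W_k\le N\le T$, and a length $\eta\le1/2$. Each coordinate of block $l$ has grid indices $0,\dots,W_l+1$ and spacing $h_l:=\eta/(W_l+1)$.

Put $w_l:=x_l+x_l'-\eta$. Pair $l$ is *balanced* if $w_l=0$, that is, if its indices $(u,u')$ sum to $W_l+1$. A point is balanced if all its pairs are.

Let $\mathcal S:=\prod_{l=0}^k[W_l]$. The point $x(s)$ has index $s_0$ in block $0$ and indices $(s_l,W_l+1-s_l)$ in pair $l$.

**Gadgets.** A *gadget* maps $q\in[W_l]$ to a probability measure on block $l$. Below, $\delta$ denotes a point mass at the given grid indices. Block $0$ has the gadgets $\delta_q$ and $\delta_{q+1}$. With $\bar q:=W_l+1-q$, each pair has the following four.

| Gadget | CDF at a balanced $(u,u')$ |
|---|---|
| $o:=\delta_{(0,0)}$ | $1$ |
| $\pi_q:=\delta_{(q,\bar q)}$ | $\mathbf 1_{u=q}$ |
| $\sigma^+_q:=\frac12(\delta_{(q,0)}+\delta_{(0,\bar q)})$ | $\frac12(1+\mathbf 1_{u=q})$ |
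| $\sigma^-_q:=\frac12(\delta_{(q+1,0)}+\delta_{(0,\bar q+1)})$ | $\frac12(1-\mathbf 1_{u=q})$ |

At any fixed grid point, the CDF of a gadget, viewed as a function of $q$, is a convex combination of indicators of possibly empty intervals.

**Averaging.** For $0\le j\le\log_2W_l$, let $M_j$ average a function of $q$ over each of the $2^j$ equal dyadic intervals of $[W_l]$.

An *elementary family* has the form $s\mapsto\bigotimes_l(M_{j_l}m^l)(s_l)$, where the $m^l$ are gadgets. Its *depth* is $|\mathbf j|:=\sum_lj_l$.

A family $(\nu_s)$ is *admissible* if it is a linear combination of elementary families such that:

- the absolute values of the coefficients sum to $\lesssim1$;
- every term with a negative coefficient has depth at most $\log_2N$.

Let $E_0:=M_0$ and $E_j:=M_j-M_{j-1}$, and define
$$\Pi:=\sum_{|\mathbf j|\le\log_2N}\ \bigotimes_lE_{j_l}.$$
This operator acts on the index $s$. On real functions it is an orthogonal projection for $\|\cdot\|$. We also use these definitions on the first few blocks alone.

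**Lemma C.1.** *Let $\tilde\nu$ be admissible, with CDFs $\tilde G_s$. Then $\nu:=(I-\Pi)\tilde\nu$ is admissible, and its CDFs satisfy, at every grid point,*
$$\|G(x)\|\le\|\tilde G(x)\|,\qquad\|G(x)\|^2\lesssim1/N,\qquad\max_s|G_s(x)-\tilde G_s(x)|\lesssim\sqrt N\,\|\tilde G(x)\|.$$

*Proof.* The operator $\Pi$ is a signed sum of $\lesssim1$ operators $\bigotimes_lM_{j_l}$ with $|\mathbf j|\le\log_2N$. Since $M_iM_j=M_{\min(i,j)}$, each of them maps an elementary family to one of depth at most $\log_2N$. This proves admissibility.

Each of these operators averages over sets of relative size at least $1/N$, so Cauchy–Schwarz gives the third inequality. The first holds because $I-\Pi$ is an orthogonal projection.

For the second, let $\psi$ be the indicator of an interval, and let $j\ge1$. Then $E_j\psi$ is bounded by $1/2$ and supported on at most two dyadic intervals of relative length $2^{1-j}$. Hence $\|E_j\psi\|^2\le2^{-j}$, which also holds for $j=0$. This bound is preserved by convex combinations. It is also preserved by each $M_i$, which is a contraction commuting with $E_j$.

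The CDF of an elementary family at $x$ is a tensor product $\varphi$ of such functions. Therefore
$$\|(I-\Pi)\varphi\|^2\le\sum_{|\mathbf j|>\log_2N}2^{-|\mathbf j|}\le\frac{(1+\log_2N)^{k+1}}N.$$
The triangle inequality completes the proof. ∎

**Lemma C.2.** *Let $\nu$ be admissible. Suppose that, for a constant $c\in(0,1]$,*
$$D_0\ge c\bigotimes_lM_0m^l\quad\text{for every choice of gadgets occurring in }\nu.\tag{4}$$
*Then there is $\varepsilon$ with $1/N\lesssim\varepsilon\le1$ such that (N1) holds and $\varepsilon|G_s|\le1/N$.*

*Proof.* Let $1\le\Lambda\lesssim1$ bound the sum of the absolute coefficients, so that $|G_s|\le\Lambda$. Every gadget satisfies $M_jm\le2^jM_0m$. The negative terms have depth at most $\log_2N$, so $\nu_s\ge-(\Lambda N/c)D_0$. Take $\varepsilon:=c/(2\Lambda N)$. ∎

### C.4 Proof of Theorem 5.3(a)

Let $\kappa:=2^{-k}$, $\eta:=1/2$, and $W_l:=W^{2^{k-l}}$ for $0\le l\le k$. Here $W$ is the largest power of two for which $N^{4-\kappa}\le T$.

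**Objective and base measure.** Take
$$g(x):=\tfrac12(1-x_0)\exp\Big(-2\sum_{l=1}^k(w_l)_+\Big).$$
This function belongs to $\mathcal G_n$, is non-increasing, and vanishes at $(1,\dots,1)$. It is bounded below on $\Gamma$ by a constant.

On pair $l$, put mass $1$ at the origin and mass $h_l$ at every other point of the two axes. Add mass $h_l$ at every balanced point. The resulting CDF is
$$F^l=\tfrac32+w_l+(w_l+h_l)_+\in[1,3].$$
Let $D_0$ be the product measure with CDF
$$F_0:=\frac{3^{-k}}{4(1-x_0)}\prod_{l=1}^kF^l\in\Big[\frac{3^{-k}}4,\frac12\Big].$$
The increments of $1/(1-x_0)$ are at least $h_0$, and $h_l\ge1/(4W_l)$ for all $l$. So (4) holds for all gadgets, with $c$ depending only on $n$.

On the grid, either $w_l\ge0$ or $w_l\le-h_l$. In both cases
$$e^{-2(w_l)_+}F^l\le(\tfrac32+h_l)\,e^{-2|w_l|/3},$$
with equality when $w_l=0$. Thus $\Delta=0$ exactly at balanced points, and $\Delta\gtrsim1/W_l$ whenever pair $l$ is unbalanced.

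**The recursion.** Start with $\nu^0:=\delta_{s_0}-\delta_{s_0+1}$. It is admissible, and its CDF is the indicator of the index $s_0$.

Given $\nu^{l-1}$, write it as $P-Q$ by separating the terms with positive and negative coefficients. Define
$$\tilde\nu^l:=P\otimes\pi_{s_l}+Q\otimes(2\sigma^-_{s_l}-o),\qquad\nu^l:=(I-\Pi)\tilde\nu^l,$$
where $\Pi$ acts on $(s_0,\dots,s_l)$. The only negative terms of $\tilde\nu^l$ come from $Q\otimes o$. Since $o=M_0o$, their depth is unchanged. So $\tilde\nu^l$ is admissible, and so is $\nu^l$ by Lemma C.1.

When pair $l$ is balanced with first index $u$, the table gives
$$\tilde G^l_s=G^{l-1}_s\cdot\mathbf 1_{u=s_l}.\tag{5}$$

For a point $x$ of blocks $0,\dots,l$, let $\ell$ be its last unbalanced pair, with $\ell=0$ if there is none. We claim that
$$\|G^l(x)\|^2\lesssim\frac1N\prod_{\ell<i\le l}\frac1{W_i}.\tag{6}$$
This is immediate for $l=0$. If $\ell=l\ge1$, it is the second inequality of Lemma C.1. If $\ell<l$, then (5) multiplies the squared norm by at most $1/W_l$, and the projection does not increase it. This proves (6) by induction.

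At a balanced point, (5) and (6) give $\|\tilde G^l(x)\|^2\lesssim1/(NW_1)$ for all $l\ge1$. By Lemma C.1, each projection changes the CDF there by $\lesssim W_1^{-1/2}$. Hence, at balanced points,
$$|G^k_s(x)-\mathbf 1\{x=x(s)\}|\lesssim W_1^{-1/2}.\tag{7}$$

**Conclusion.** Take $\nu:=\nu^k$, and take $\varepsilon$ from Lemma C.2, which gives (N1).

For large $T$, (7) gives (N2) at balanced points. At the other points, (N2) holds because $\Delta\gtrsim1/W_1=N^{-1/2}$ and $\varepsilon|G_s|\le1/N$.

Finally, $\prod_{\ell<i\le k}W_i=W_\ell/W$. Also $\Delta(x)+\varepsilon\gtrsim1/W_\ell$, including when $\ell=0$. So (6) gives (N3) with
$$B\gtrsim N/W=N^{1-\kappa}.$$
Lemma 5.1 yields $\mathfrak R_T(g)\gtrsim\min\{T/N,N^{3-\kappa}\}\gtrsim T^{\beta(\kappa)}$. ∎

### C.5 Proof of Theorem 5.3(b)

Let $\kappa:=2/(k+2)$ and $\eta:=1/(2n)$. Take $W_1=\dots=W_k:=W$ and $N:=W^{k+2}$, where $W$ is the largest power of two with $N^{4-\kappa}\le T$.

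The function $g_b$ is non-increasing and vanishes at $(1,\dots,1)$. It is at least $1/2$ on $[0,\eta]^n$.

**Base measure.** On $[0,\eta]^n$, set
$$F_0:=\frac14\Big(\frac1{g_b}-\frac{n^{-n}}4\sum_{l=1}^kw_l^2\Big)\le\frac12.$$
For a set $I$ of coordinates, possibly empty, let $\partial_I$ differentiate once in each of them. Then
$$\partial_I(1/g_b)=|I|!\,b^{-|I|}g_b^{-|I|-1}\ge n^{-n},\qquad\Big|\partial_I\sum_lw_l^2\Big|\le2.$$
Hence $\partial_IF_0\ge n^{-n}/8$.

The restriction of $F_0$ to $\Gamma$ is therefore the CDF of a measure $D_0$. Its mass at $x$ is at least $n^{-n}/8$ times the product of the spacings of the non-zero coordinates of $x$. This gives (4) for every choice of gadgets that avoids $\pi$.

Moreover,
$$\Delta=\frac{n^{-n}}{16}\,g_b\sum_lw_l^2.$$
This vanishes at balanced points and is $\gtrsim W^{-2}$ elsewhere.

**Perturbations.** Let $\mathbb E_\pm$ average over the sign vectors $\zeta\in\{+,-\}^k$ whose product is $\pm$. Define
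$$\tilde\nu_s:=2^k\,\delta_{s_0}\otimes\mathbb E_+\bigotimes_l\sigma^{\zeta_l}_{s_l}\;+\;2^k\,\delta_{s_0+1}\otimes\mathbb E_-\bigotimes_l\sigma^{\zeta_l}_{s_l}\;-\;(\delta_{s_0}+\delta_{s_0+1})\otimes o^{\otimes k}.$$
This family is admissible and does not use $\pi$. For any numbers $e_l$,
$$\mathbb E_\pm\prod_l(1+\zeta_le_l)=1\pm\prod_le_l.$$
Together with the table, this shows that $\tilde G_s(x)=\mathbf 1\{x=x(s)\}$ at balanced points.

**Conclusion.** Take $\nu:=(I-\Pi)\tilde\nu$, and take $\varepsilon$ from Lemma C.2, which gives (N1).

At balanced points, Lemma C.1 gives
$$\|G(x)\|^2\le\frac1{NW^k}=\frac{W^2}{N^2},\qquad|G_s(x)-\mathbf 1\{x=x(s)\}|\lesssim W^{-k/2}.$$
At the other points it gives $\|G(x)\|^2\lesssim1/N$. There we also have $\Delta\gtrsim W^{-2}$ and $\varepsilon|G_s|\le1/N\le W^{-3}$.

So (N2) holds for large $T$, and (N3) holds with $B\gtrsim N/W^2=N^{1-\kappa}$. Lemma 5.1 yields
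$$\mathfrak R_T(g_b)\gtrsim\min\{T/N,N^{3-\kappa}\}\gtrsim T^{\beta(\kappa)}=T^{(3k+4)/(4k+6)}.\qquad∎$$
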